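# A Doubly Exponential Curse of Dimensionality for Multistage Stochastic Programs with Markov Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many simulator calls are needed to solve a convex multistage stochastic program with $T$ stages, a $d$-dimensional resource state and an exogenous Markov information process. Under stagewise independence, cutting plane methods take time singly exponential in $d$. We prove that under Markov uncertainty every algorithm needs $2^{2^{\Omega(d)}}$ calls once the horizon is long enough, even at constant accuracy. Moreover, for every $\delta>0$, a number of calls exponential in $(dT)^{1/2-\delta}$ is necessary whenever $C_\delta\log T\le d\le T$. The hard instances are linear energy storage problems with right-hand side uncertainty. The exponent $1/2$ is best possible, since a regularized policy iteration uses $\exp(O(\sqrt{dT}\log^2T))$ calls.

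## 1 Introduction

The state of a multistage stochastic program has two parts. The resource state, such as the energy held in a fleet of batteries, responds to our decisions. The information state, such as the weather, does not. Asamov and Powell [1] used this distinction to design regularized versions of Stochastic Dual Dynamic Programming (SDDP) [17] for problems with many resources, hundreds of stages and Markov uncertainty. Their method keeps one collection of cuts per information state, so it applies when those states are few.

Realistic information processes have too many states to list, but they can be simulated. Since Monte Carlo averages are insensitive to the size of the sample space, one may hope that only the resource dimension $d$ is expensive. In that case the cost $(T/\varepsilon)^{O(d)}$ of the stagewise independent case, or at least a bound of the form $\exp(\mathrm{poly}(d,\log(T/\varepsilon)))$, would carry over to simulated Markov processes. We show that no such bound holds.

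Our results are the following.

*i)* Estimating the optimal value to constant accuracy, or finding a useful first decision, requires $2^h$ simulator calls, where
$$h=\min\{2^{cd},\ c\,(dT)^{1/2-\delta}\}.$$
This is Theorem 10, our main result. In particular, $O(\log T)$ storage devices already force a cost of $\exp(T^{1/2-\delta})$.

*ii)* For long horizons, accuracy $\varepsilon$ requires $(1/\varepsilon)^{2^{\Omega(d)}}$ calls.

*iii)* Entropic regularization with geometrically decreasing coefficients nearly attains the bound in *i)*. Hence the logarithm of the complexity is $(dT)^{1/2+o(1)}$ whenever $d\le T$ and $d/\log T\to\infty$.

The lower bound rests on a hidden symbol that is handed from stage to stage. Each handover doubles the number of scenarios needed to discover the symbol. Each one also gives misplaced energy a small chance of returning to the right location, which limits the number of handovers. Carrying two symbols reduces that chance, but appears to multiply the number of locations at every level of a recursion. The key step is to store one symbol in the *time* at which the other is processed. Each level then adds a constant number of locations and multiplies the number of handovers.

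## 2 Literature Review

Shapiro and Nemirovski [23] derived scenario tree bounds that are exponential in $T$, and argued that multistage programs are generically intractable. Dynamic stochastic approximation [12] also has an exponential dependence on $T$, and Şen, Hu and Kuhn [21] report that no black-box method is known to avoid it. Zhang and Jaillet [24] obtain a cost linear in $T$ when the permitted error grows linearly with $T$. Goldberg and Chen [6] solve optimal stopping in polynomial time at fixed accuracy. Park and Hanasusanto [16] use recombining trees for regular Markov processes.

For stagewise independent problems, Lan [11] and Zhang and Sun [25] proved iteration bounds that are polynomial in $T$ and singly exponential in $d$. Leclère [10] extended such bounds to randomly sampled forward passes. The lower bounds in [25] concern a particular family of cutting plane methods. The hardness results of [5, 7] rely on high accuracy or on decision-dependent probabilities. In the planning lower bound of Kearns, Mansour and Ng [9], actions steer the system through exponentially many states. We know of no earlier lower bound that is doubly exponential in the resource dimension.

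Our construction borrows several ideas. The elementary handover is Shamir's secret sharing scheme [22], composed as in [2]. Its error analysis is that of the sum-check protocol [14]. The alternation between lengthening a protocol and combining copies of it resembles the recursion of Reingold, Rothblum and Rothblum [20]. Recursions whose width grows additively also appear in work on read-once branching programs [3]. The new ingredient here is Lemma 6, which achieves additive growth while preserving both secrecy and the error bound.

The upper bound is included to show that the exponent is sharp, and it is assembled from known tools. These are the annealing schedule and log-concavity lemma of [8, 13], and the view of policy iteration as Newton's method [19], in its entropic form [4].

## 3 Problem Formulation

Let $I_0,\dots,I_T$ be a Markov process that is unaffected by decisions. The post-decision resource state is $R_t\in[0,1]^d$, and $(R_0,I_0)$ is given. At stage $t$ we observe $I_t$, choose $R_t$ and pay $f_t(R_{t-1},R_t,I_t)$. We assume that $f_t$ is Borel, takes values in $[0,M]$, and is continuous and jointly convex in its first two arguments. For a linear program with complete recourse, $f_t$ is the optimal value of the stage problem with both resource vectors fixed.

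We suppress the argument $I_t$ and write $\mathbb E_t$ for expectation given $I_t$. The value functions are
$$V_T=0,\qquad V_{t-1}(R)=\mathbb E_{t-1}\min_{R'}\{f_t(R,R')+V_t(R')\}.$$

**Definition 1.** A *simulator call* takes a state $I_t$ and returns an independent sample of $I_{t+1}$, together with the entire function $f_{t+1}(\cdot,\cdot,I_{t+1})$. We denote by $\mathcal N(d,T)$ the least worst-case number of calls with which a randomized algorithm estimates $V_0(R_0)$ within $1/3$, with probability at least $2/3$, on every problem with $M=d$. Computation between calls is free.

**Definition 2.** A *storage problem* has $d$ buses, each with a storage device of unit capacity. Initially bus 1 holds one unit of energy and the others are empty. At stage $t<T$, energy moves along arcs with random capacities $\bar x_{t,ij}\in\{0,1\}$, where the arc $(i,i)$ represents holding. Energy may be discarded, or bought anywhere at unit price:
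$$f_t(R,R')=\min_{x,z\ge0}\Big\{\sum_jz_j:\ x_{ij}\le\bar x_{t,ij},\ \ \sum_jx_{ij}\le R_i,\ \ R'_j\le z_j+\sum_ix_{ij}\Big\}.$$
At stage $T$ a unit demand appears at a random bus $b$, and the shortfall costs $f_T(R,R')=1-R_b$.

A storage problem is a linear program with complete recourse and $M=d$. Its coefficients lie in $\{0,\pm1\}$, and only its right-hand sides are random.

## 4 Relay Networks

A *network* from $A$ to $B$ of *length* $\ell$ consists of:

- finite layers of nodes $L_0=A,L_1,\dots,L_\ell=B$;
- finite nonempty sample sets $\Omega_1,\dots,\Omega_\ell$;
- nonempty sets $\Gamma_t(i,\omega_t)\subseteq L_t$ of permitted moves, for $i\in L_{t-1}$ and $\omega_t\in\Omega_t$.

Its *width* is $\max_t|L_t|$. The scenario $\omega$ is uniform on $\Omega=\Omega_1\times\dots\times\Omega_\ell$. A *route from $y$* is a sequence $i_0=y$, $i_t\in\Gamma_t(i_{t-1},\omega_t)$, in which $i_t$ is a function of $\omega_1,\dots,\omega_t$.

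**Definition 3.** A *relay* with *error* $s$ and *secrecy* $h$ is a network together with distributions $\mu_a$, $a\in A$, on *target maps* $b:\Omega\to B$, such that the following hold.

- **(R1)** For every $a$ and every $b$ in the support of $\mu_a$, some route from $a$ ends at $b(\omega)$ for all $\omega$.
- **(R2)** For every such $a$ and $b$, every route from a node $y\ne a$ ends at $b(\omega)$ with probability at most $s$.
- **(R3)** For every $Q\subseteq\Omega$ with $|Q|<2^h$, the law of the restriction $b|_Q$ under $\mu_a$ does not depend on $a$.

In (R1) and (R2) the map $b$ is fixed, and routes may be chosen with full knowledge of it. Thus $b$ singles out one good starting node, but fewer than $2^h$ of its values say nothing about that node. Condition (R3) is vacuous when $h=0$.

**Lemma 4.** Consider relays from $A$ to $B$ and from $B$ to $C$, with errors $s_1,s_2$ and secrecies $h_1,h_2$. Their concatenation is a relay with error $1-(1-s_1)(1-s_2)\le s_1+s_2$ and secrecy $h_1+h_2$.

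*Proof.* Given $a$, draw a target map $b'$ of the first relay. For each scenario $\omega'$ of that relay, independently draw a target map $b^{\omega'}$ of the second relay for the node $b'(\omega')$. Set $b(\omega',\omega'')=b^{\omega'}(\omega'')$.

Concatenating routes gives (R1). A route from $y\neq a$ misses $b'(\omega')$ with probability at least $1-s_1$. Given any such $\omega'$, it misses the final target with probability at least $1-s_2$. This gives (R2).

Let $|Q|<2^{h_1+h_2}$, and group the elements of $Q$ by $\omega'$. Call $\omega'$ heavy if its group has at least $2^{h_2}$ elements. There are fewer than $2^{h_1}$ heavy values. Given $b'$, the restrictions of $b$ to the groups are independent, and the law on a group that is not heavy does not depend on $b'$. Hence the conditional law of $b|_Q$ is determined by the values of $b'$ at the heavy points. Their joint law does not depend on $a$, which gives (R3). ∎

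From now on, $F$ is the field with $q=2^u$ elements, where $u\ge8$.

The *elementary relay* from $F$ to $F$ has two stages. The first has no noise and permits a move from $y$ to any $(y,v)\in F^2$. The second draws $r\in F\setminus\{0\}$ and sends $(y,v)$ to $y+rv$. The target map is $b(r)=a+rv^*$, with $v^*$ uniform in $F$.

The choice $v=v^*$ gives (R1). Two distinct lines agree in at most one point, and a single value $b(r)$ is uniform. So this relay has length 2, width $q^2$, error $1/(q-1)\le2/q$ and secrecy 1.

Concatenating elementary relays keeps the error bounded away from 1 only up to secrecy $O(q)$. The next section removes this limit.

## 5 Time Sharing

We need to run a relay while remembering an additional symbol.

**Definition 5.** A *carrier* with *register* $Z$ is a network from $F\times Z$ to $F\times Z$, together with distributions $\mu_a$, $a\in F$, on maps $b:\Omega\to F$. Every route from $(y,z)$ must end in $F\times\{z\}$. The carrier has error $s$ and secrecy $h$ if (R3) holds and, for each fixed $z$, conditions (R1) and (R2) hold for the first coordinate.

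The distributions $\mu_a$ may not depend on $z$. Placing $|Z|$ copies of a relay side by side, with common noise, gives a carrier but multiplies the width by $|Z|$. The following lemma multiplies the length instead.

**Lemma 6.** A relay from $F$ to $F$ with length $\ell$, width $w$, error $s$ and secrecy $h$ yields a carrier with register $F$ that has
$$\text{length } q(\ell+2)+2u,\quad \text{width at most }\max\{w+q^2,\,q^3\},\quad\text{error } s+u/q,\quad\text{secrecy } h.$$

*Proof.* Identify the register with $\{0,1\}^u$. The network has two parts.

The first part has $q$ consecutive time slots, one for each register value. Slot $z$ begins with a stage that sends each node $(y,z)$ to the entry node $y$ of a copy of the relay. The copy then runs with its own noise $\omega^z$. A last stage sends each of its exit nodes $y$ to $(y,z)$. Throughout the slot, the nodes $(y,z')$ with $z'\neq z$ stay in place. Only one copy of the relay is present at any time, so the width is at most $w+q^2$.

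The second part has $u$ merging steps of two stages each. In step $i$, a route at $(y,z)$ first moves to $(y,y',z)$ for any $y'\in F$ of its choice. Put $v_{z_i}=y$ and $v_{1-z_i}=y'$. Then $r_i\in F$ is drawn, and the route is sent to
$$\big((1-r_i)v_0+r_iv_1,\ z\big).$$
This part has width $q^3$.

Given $a$, draw independent target maps $b^z$, $z\in\{0,1\}^u$, from the distribution $\mu_a$ of the relay. Define $P_0(z)=b^z(\omega^z)$ and
$$P_i(z_{i+1},\dots,z_u)=(1-r_i)P_{i-1}(0,z_{i+1},\dots,z_u)+r_iP_{i-1}(1,z_{i+1},\dots,z_u).$$
The target of the carrier is $b=P_u$.

*(R1).* From $(a,z)$, follow the route that reaches $P_0(z)$ in slot $z$. In merging step $i$, choose $y'=P_{i-1}(1-z_i,z_{i+1},\dots,z_u)$, which depends only on noise already observed. After that step the first coordinate equals $P_i(z_{i+1},\dots,z_u)$.

*(R2).* Start from $(y,z)$ with $y\ne a$, and condition on the noise of the slots preceding slot $z$. The moves in slot $z$ form a route of the relay, so they reach $P_0(z)$ with probability at most $s$.

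Now suppose that the first coordinate differs from $P_{i-1}(z_i,\dots,z_u)$ before merging step $i$. The differences
$$e_j=v_j-P_{i-1}(j,z_{i+1},\dots,z_u),\qquad j=0,1,$$
are not both zero, and they are fixed before $r_i$ is drawn. The difference after the step is $(1-r_i)e_0+r_ie_1$, which vanishes for at most one value of $r_i$. A union bound gives the error $s+u/q$.

*(R3).* Let $|Q|<2^h$, and let $Q_z$ be the set of values of $\omega^z$ that occur in $Q$. Then $b|_Q$ is a fixed function of the restrictions $b^z|_{Q_z}$. These are independent, and their laws do not depend on $a$ because $|Q_z|<2^h$. ∎

**Remark 1.** Without the merging steps, the target would depend on the noise of a single slot. A few queries could then identify that slot and reveal the register.

Next we use several registers to reduce the error, and spend the gain on a longer concatenation. For $k\ge2$, put
$$\beta=u+3,\qquad m_k=\lfloor q^{k-1}/\beta^k\rfloor,\qquad m=m_2.$$
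Since $u\ge 8$, we have $q\ge2\beta^2$, and therefore $m_k\ge2$.

**Lemma 7.** Suppose that a carrier with register $F^{k-1}$ has length $\ell$, width $w$, error $s\le(u+2)/q$ and secrecy $h$. Then there is a relay from $F$ to $F$ with length $m_k(k\ell+1)+2$, width $w$, error $2/q$ and secrecy $m_kh$.

*Proof.* Identify $F^k$ with the field of $q^k$ elements. We first build a relay from $F^k$ to $F^k$, called a *round*. Its first stage draws a nonzero $\zeta\in F^k$ and sends $y$ to $\zeta y$. Then, for $j=1,\dots,k$, the carrier acts on coordinate $j$ with fresh noise $\omega^j$, while the other coordinates form the register.

Given $a\in F^k$, draw independent maps $b^{\zeta,j}$ from $\mu_{(\zeta a)_j}$ for all $\zeta$ and $j$. Set
$$b(\zeta,\omega^1,\dots,\omega^k)=\big(b^{\zeta,1}(\omega^1),\dots,b^{\zeta,k}(\omega^k)\big).$$
Condition (R1) holds coordinate by coordinate. A set of fewer than $2^h$ scenarios involves fewer than $2^h$ values of each of these independent maps, so the round has secrecy $h$.

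If $y\neq a$, then $e=\zeta(y-a)$ is uniform on $F^k\setminus\{0\}$. Only the $j$-th carrier changes coordinate $j$. If $e_j\neq0$, that coordinate reaches its target with probability at most $s$, conditionally on all earlier noise. Hence the round has error at most
$$\frac1{q^k-1}\sum_{e\ne0}s^{|\{j:\,e_j\ne0\}|}=\frac{(1+(q-1)s)^k-1}{q^k-1}\le\Big(s+\frac1q\Big)^k\le\Big(\frac\beta q\Big)^k.$$

We also use two relays of length 1 and secrecy 0. The first sends $y\in F$ to $(y,0,\dots,0)$. It has target $(a,0,\dots,0)$ and error 0. The second draws $r\in F^k$ and sends $y\in F^k$ to $\sum_jr_jy_j$. It has target $\sum_jr_ja_j$ and error $1/q$.

Place $m_k$ rounds between these two relays. By Lemma 4, the result has secrecy $m_kh$ and error at most $m_k(\beta/q)^k+1/q\le2/q$. ∎

**Proposition 8.** For all $k\ge2$ and $n\ge0$, there is a relay from $F$ to $F$ with error $2/q$ and
$$\text{length}\le4km_k(3mq)^n,\qquad\text{width}\le q^{k+1}+nq^2,\qquad\text{secrecy } m_km^n.$$

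*Proof.* Side-by-side copies of the elementary relay form a carrier with register $F^{k-1}$, length 2 and width $q^{k+1}$. Lemma 7 then gives the case $n=0$, because $m_k(2k+1)+2\le4km_k$.

To pass from $n$ to $n+1$, apply Lemma 6, which gives a carrier with error $(u+2)/q$. Then apply Lemma 7 with two coordinates. The error returns to $2/q$, the secrecy is multiplied by $m$, and the bound on the width grows by $q^2$. If $\ell\ge16$ is the previous bound on the length, the new length is at most $m(2q\ell+4q+4u+1)+2\le3mq\ell$. ∎

## 6 Lower Bounds for Markov Models

We now turn relays into storage problems. When stage 1 is deterministic, the *gap* of a first decision $R_1$ is $f_1(R_0,R_1)+V_1(R_1)-V_0(R_0)$.

**Lemma 9.** Suppose that a relay from $F$ to $F$ has length at most $T-2$, width at most $d$, error $s$ and secrecy $h$. Consider any algorithm that makes fewer than $2^h$ calls.

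1. If $2\varepsilon<1-s$, then on some storage problem it estimates the optimal value within $\varepsilon$ with probability at most $1/2$.
2. On some storage problem its first decision has expected gap at least $1-s-1/q$.

*Proof.* Pad the relay to length $T-2$ with stages in which every node stays in place. Identify each layer with a set of buses, and fix a set $Y\subseteq F$ of entry nodes. We define a storage problem as follows.

- At stage 1, the open arcs lead from bus 1 to $Y$.
- At stages $2,\dots,T-1$, the open arcs are the permitted moves of the relay.
- At stage $T$, the demand appears at $b(\omega)$.

The information state is the noise observed so far, which is a Markov chain. The map $b$ is drawn once from $\mu_a$ and is then part of the instance.

Let $p_t(i)\in[0,1]$ be the largest probability, given $I_t$, that a route at node $i$ after stage $t$ ends at $b(\omega)$. Put $p_t(i)=0$ for unused buses. For every feasible $(x,z)$ in Definition 2,
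$$\sum_jz_j+1-\sum_jp_t(j)R'_j\ \ge\ 1-\sum_{i,j}x_{ij}\,p_t(j).\tag{1}$$
We have $V_{T-1}(R)=1-R_b$. Also, $p_{t-1}(i)$ is the conditional expectation of the largest $p_t(j)$ over open arcs $(i,j)$. Backward induction with (1) therefore gives
$$V_t(R)\ge1-\sum_ip_t(i)R_i.$$
For a first decision $R_1$, fix a minimizing flow in $f_1(R_0,R_1)$, and let $x_y$ be the amount it sends to $y\in F$. Then $\sum_yx_y\le1$. By (1) and (R2),
$$f_1(R_0,R_1)+V_1(R_1)\ge1-x_a-s.\tag{2}$$
Thus the optimal value is at least $1-s$ if $a\notin Y$. By (R1), it is 0 if $a\in Y$.

Everything except $b$ may be disclosed to the algorithm, and each call reveals at most one value of $b$. Fix the randomness of the algorithm and of the simulator. A given transcript then occurs exactly when $b$ takes prescribed values on a prescribed set of fewer than $2^h$ scenarios. By (R3), its probability does not depend on $a$. Hence the law of the output does not depend on $a$.

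For the first claim, take $Y=\{0\}$ and $a$ uniform on $\{0,1\}$. No estimate is within $\varepsilon$ of the optimal value in both cases. For the second claim, take $Y=F$ and $a$ uniform on $F$. Then $\mathbb E\,x_a\le1/q$, and (2) applies. In each case the bound holds on average over instances, and so it holds for some instance. ∎

**Theorem 10.** The following hold for storage problems with $d$ buses and $T$ stages.

1. For every $\delta\in(0,1/2)$ there are $c,d_0>0$ with the following property. Let $d_0\le d\le T$ and
$$h=\min\{2^{cd},\ c\,(dT)^{1/2-\delta}\}.$$
Estimating the optimal value within $1/3$ with probability $2/3$ requires at least $2^h$ calls. So does finding a first decision with expected gap at most $0.98$.
2. There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, $0<\varepsilon\le1/4$ and $T\ge2^d\log_2(1/\varepsilon)$. Estimating the optimal value within $\varepsilon$ with probability $2/3$ requires at least $(1/\varepsilon)^{2^{cd}}$ calls.

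*Proof.* Put $\kappa=1/2-\delta$. We have $m\ge q/(2\beta^2)$ and $3mq\le3q^2$. So we can fix $u\ge8$, depending only on $\delta$, such that
$$m\ge(3mq)^\kappa\qquad\text{and}\qquad\beta\le q^\delta.$$
Let $d_0=2q^3$, and let $k\ge2$ be the largest integer with $q^{k+1}\le d/2$. Let $n_1=\lfloor d/(2q^2)\rfloor$, and let $n_2$ be the largest integer with $4km_k(3mq)^{n_2}\le T-2$. Here $n_2\ge0$, because $4km_k\le q^{k-1}\le d/2\le T-2$.

Apply Proposition 8 with $n=\min\{n_1,n_2\}$. The resulting relay has width at most $d$ and length at most $T-2$. If $n=n_1$, its secrecy is at least $2^{n_1+1}\ge2^{d/(2q^2)}$. If $n=n_2$, its secrecy is at least
$$m_k(3mq)^{\kappa n_2}\ge m_k\Big(\frac{T-2}{12km_kmq}\Big)^\kappa\ge c_1\,m_k^{1-\kappa}(T/k)^\kappa,\tag{3}$$
where $c_1,c_2,c_3$ denote positive constants depending only on $\delta$. Since $q^{k+2}>d/2$,
$$m_k\ge\frac{q^{(1-\delta)k}}{2q}\ge c_2d^{1-\delta}.$$
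Moreover, $(1-\delta)(1-\kappa)\ge1/2$ and $k\le\log_2d$. Hence (3) is at least $c_3(dT)^\kappa$. The first statement now follows from Lemma 9, since $1-3/q>0.98$.

For the second statement, take $u=8$, $k=2$, $d\ge2q^3$ and $n=\lfloor d/(2q^2)\rfloor$. Then $m=2$. The relay has width at most $d$, length at most $16\cdot1536^n\le2^{d-2}$, and secrecy $2^{n+1}$.

Concatenate $j=\lceil\log_2(1/\varepsilon)\rceil$ copies of it. The total length is at most $T-2$. By Lemma 4, the secrecy is $j2^{n+1}$, and the error $s$ satisfies
$$1-s=(127/128)^j\ge(\varepsilon/2)^{1/64}>2\varepsilon.$$
Lemma 9 completes the proof. ∎

**Remark 2.** In these instances the arc capacities are stagewise independent and have known distributions. Only the final demand depends on the history. On the unit simplex, each value function equals the affine function $1-\sum_ip_t(i)R_i$, by the bound above and convexity. One Benders cut per information state therefore describes it exactly there, and the difficulty lies in finding that cut.

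## 7 Entropic Regularization

We now show that the exponent $1/2$ cannot be increased. As in [1], we use a geometric sequence of regularization coefficients. The penalty is a relative entropy, denoted by $\mathrm{KL}$.

Let $\lambda$ be the uniform distribution on $[0,1]^d$, and write $\nu(g)=\int g\,d\nu$. For bounded $g$ and $\varrho>0$, put $S_\varrho(g)=-\varrho\log\lambda(e^{-g/\varrho})$. Let $G_\varrho(g)$ be the distribution with density proportional to $e^{-g/\varrho}$. Every distribution $\nu$ with bounded density satisfies
$$\nu(g)+\varrho\,\mathrm{KL}(\nu\|\lambda)=S_\varrho(g)+\varrho\,\mathrm{KL}(\nu\|G_\varrho(g)).\tag{4}$$
The regularized value functions are
$$V^\varrho_T=0,\qquad V^\varrho_{t-1}(R)=\mathbb E_{t-1}S_\varrho\big(f_t(R,\cdot)+V_t^\varrho\big).$$
They satisfy $0\le V_t\le V_t^\varrho\le TM$.

In this section, a policy uses $(R_{t-1},I_t)$ and fresh randomness to select a distribution $\nu_t$ with uniformly bounded density, and then draws $R_t$ from $\nu_t$. Its regularized cost is
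$$U^\varrho_t(R)=\mathbb E\Big[\sum_{t'>t}\big(f_{t'}(R_{t'-1},R_{t'})+\varrho\,\mathrm{KL}(\nu_{t'}\|\lambda)\big)\ \Big|\ R_t=R,\ I_t\Big].$$
This is affine in $\varrho$. By (4),
$$U^\varrho_{t-1}(R)\ge\mathbb E_{t-1}S_\varrho\big(f_t(R,\cdot)+U_t^\varrho\big),\tag{5}$$
and hence $U^\varrho\ge V^\varrho$. We call the policy *$(a,\varrho)$-accurate* if $U_t^\varrho\le V_t^\varrho+a\varrho$ at all stages and states.

**Lemma 11.** Let $\alpha=1/(8\sqrt{dT})$. Every $(1/16,\varrho)$-accurate policy is $(1/4,(1-\alpha)\varrho)$-accurate.

*Proof.* We claim that $W_t(R,\varrho)=V_t^\varrho(R)+d(T-t)\varrho\log\varrho$ is jointly convex. For a function $g(v,\varrho)$, define $g^\circ(v,\tau)=\tau g(v/\tau,1/\tau)$ for $\tau>0$. This is a restriction of the perspective of $g$, so it is convex whenever $g$ is.

Assume the claim for $t$. Let $g(R,R',\varrho)=f_t(R,R')+W_t(R',\varrho)$, extended by $+\infty$ outside the cubes. Prékopa's theorem [18] states that marginals of log-concave functions are log-concave. Therefore
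$$H(R,\tau)=-\log\int e^{-g^\circ(R,v,\tau)}\,dv$$
is convex. The substitution $R'=\varrho v$ gives
$$H^\circ(R,\varrho)=S_\varrho(g(R,\cdot,\varrho))+d\varrho\log\varrho.$$
Thus $W_{t-1}=\mathbb E_{t-1}H^\circ$ is convex, which proves the claim.

Let $\varrho_\pm=(1\pm\alpha)\varrho$. The claim and the inequality $\log(1+x)\le x$ give
$$2V^\varrho-V^{\varrho_+}-V^{\varrho_-}\le2dT\alpha^2\varrho=\varrho/32.$$
Consequently,
$$U^{\varrho_-}=2U^\varrho-U^{\varrho_+}\le2V^\varrho+\varrho/8-V^{\varrho_+}\le V^{\varrho_-}+5\varrho/32\le V^{\varrho_-}+\varrho_-/4.\qquad∎$$

**Lemma 12.** Let $U^\varrho$ be the cost of a $(1/4,\varrho)$-accurate policy, and let $G=G_\varrho(f_t(R,\cdot)+U_t^\varrho)$. Suppose that a second policy satisfies
$$\mathbb E\big[\mathrm{KL}(\nu_t\|G)+\mathrm{TV}(\nu_t,G)\mid R_{t-1}=R,\ I_t\big]\le\frac1{32T}$$
at all stages and states, where $\mathrm{TV}$ is total variation distance. Then the second policy is $(1/16,\varrho)$-accurate.

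*Proof.* Let $\Delta_t=(U^\varrho_t-V^\varrho_t)/\varrho\in[0,1/4]$, and let $\Delta'_t$ be the same quantity for the second policy. The function $\psi(x)=x-e^{-1/4}(e^x-1)$ is concave and increasing on $[0,1/4]$, with $\psi(0)=0$ and $\psi(1/4)\le1/32$. It suffices to prove by backward induction that
$$\Delta'_t\le\psi(\Delta_t)+\frac{T-t}{32T}.$$
This holds for $t=T$. For the inductive step, put
$$D=\frac{S_\varrho(f_t(R,\cdot)+U_t^\varrho)-S_\varrho(f_t(R,\cdot)+V_t^\varrho)}{\varrho}=\log G(e^{\Delta_t})\in[0,1/4].$$
By (5), $\mathbb E_{t-1}D\le\Delta_{t-1}(R)$. By (4),
$$\Delta'_{t-1}(R)=\mathbb E_{t-1}\big[\mathrm{KL}(\nu_t\|G)+D+\nu_t(\Delta'_t-\Delta_t)\big].$$
Since $e^{\Delta_t-1/4}$ takes values in $[0,1]$,
$$\nu_t\big(\psi(\Delta_t)-\Delta_t\big)\le\psi(D)-D+\mathrm{TV}(\nu_t,G).$$
Hence $\Delta'_{t-1}(R)\le\mathbb E_{t-1}\psi(D)+(T-t+1)/(32T)$. Jensen's inequality and the monotonicity of $\psi$ finish the step. ∎

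Fix $0<\varepsilon\le1\le M$, and set
$$\theta=\frac{\varepsilon}{2TM},\qquad\varrho_k=16TM(1-\alpha)^k.$$
Let $K$ be the first index with $\varrho_K\le\varepsilon/(4dT\log(1/\theta))$, and let $J=\lceil(4\cdot10^4\,T^4M/\varrho_K)^2\rceil$. The policy $\pi^k$ runs the following procedure at each stage and applies the returned rule to $R_{t-1}$.

> **Algorithm 1: Regularized policy iteration**, $\mathrm{Rule}(k,t,I_t)$
>
> 1. If $k=0$, return the rule $R\mapsto\lambda$.
> 2. For $j=1,\dots,J$, independently:
>    - Sample $I_{t+1},\dots,I_T$.
>    - For each $t'>t$, call $\mathrm{Rule}(k-1,t',I_{t'})$ with fresh randomness.
>    - Let $Y_j(R)$ be the expected cost of following these rules along the sampled path from $R_t=R$, including the entropy terms with coefficient $\varrho_k$.
> 3. Set $\widehat U=\min\{5TM,\ J^{-1}\sum_jY_j\}$.
> 4. Return the rule $R\mapsto G_{\varrho_k}(f_t(R,\cdot)+\widehat U)$.

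**Theorem 13.** The policy $\pi^K$ has expected cost at most $V_0(R_0)+\varepsilon$. Each of its decisions uses at most
$$\exp\big(O(\sqrt{dT}\,\log^2(2dTM/\varepsilon))\big)$$
simulator calls.

*Proof.* We show by induction that $\pi^k$ is $(1/16,\varrho_k)$-accurate for $k\le K$. For $k=0$ this holds because the cost is at most $TM=\varrho_0/16$.

Assume it for $k-1$, and let $U$ be the cost of $\pi^{k-1}$ with coefficient $\varrho_k$. By Lemma 11, that policy is $(1/4,\varrho_k)$-accurate, so $0\le U\le5TM$. Each $Y_j(R)$ has mean $U_t(R)$. Each entropy term is at most $M+5TM$, so $0\le Y_j\le7T^2M$.

Put $\xi=(\widehat U-U_t)/\varrho_k$ and $\sigma=(100T)^{-2}$. The truncation in step 3 does not increase $|\xi|$. Hoeffding's lemma [15] and the choice of $J$ therefore give $\mathbb E\,e^{|\xi(R')|/\sigma}\le2\sqrt e$ for every $R'$.

Let $\nu$ be the returned distribution, and let $G$ be as in Lemma 12. Jensen's inequality and the entropy inequality $\nu(g)\le\mathrm{KL}(\nu\|G)+\log G(e^g)$ give
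$$\mathrm{KL}(\nu\|G)=-\nu(\xi)-\log G(e^{-\xi})\le\nu(|\xi|)+G(|\xi|)\le\tfrac12\mathrm{KL}(\nu\|G)+\log G(e^{2|\xi|}).$$
Using Jensen's inequality again, we obtain $\mathbb E\,\mathrm{KL}(\nu\|G)\le4\sigma\log(2\sqrt e)\le5\sigma$. Pinsker's inequality gives $\mathbb E\,\mathrm{TV}(\nu,G)\le\sqrt{5\sigma/2}$. The sum of these bounds is below $1/(32T)$, so Lemma 12 completes the induction.

Next we bound the effect of the regularization. For all $R,\bar R\in[0,1]^d$, we claim that
$$V_t^\varrho((1-\theta)R+\theta\bar R)\le(1-\theta)V_t(R)+(T-t)\big(\theta M+\varrho d\log(1/\theta)\big).$$
This follows by backward induction. In (4), take $\nu$ uniform on $(1-\theta)R'+\theta[0,1]^d$, so that $\mathrm{KL}(\nu\|\lambda)=d\log(1/\theta)$. Then use the convexity of $f_t$ and minimize over $R'$.

With $R=\bar R=R_0$, the claim shows that the expected cost of $\pi^K$ exceeds $V_0(R_0)$ by at most $\varepsilon/2+\varepsilon/4+\varrho_K/16\le\varepsilon$.

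Finally, the number of calls at level $k$ satisfies $C_0=0$ and $C_k\le JT(1+C_{k-1})$. Thus $C_K\le(2JT)^K$. With $\Lambda=\log(2dTM/\varepsilon)$, we have $K=O(\sqrt{dT}\Lambda)$ and $\log(2JT)=O(\Lambda)$. ∎

**Corollary 14.** For every $\delta\in(0,1/2)$ there are $c,C>0$ such that, whenever $T\ge2$ and $C\log T\le d\le T$,
$$c\,(dT)^{1/2-\delta}\ \le\ \log\mathcal N(d,T)\ \le\ C\sqrt{dT}\,\log^2T.$$

*Proof.* For large $C$, we have $d\ge d_0$, and the minimum in Theorem 10 is attained by its second term. This gives the lower bound. For the upper bound, apply Theorem 13 with $\varepsilon=1/6$ and $M=d$, and average the cost of the policy over $O(d^2T^2)$ independent runs. ∎

## 8 Conclusion

Under simulated Markov uncertainty, the curse of dimensionality in the resource state is at least doubly exponential. Once $d$ exceeds a large multiple of $\log T$, and up to $d=T$, the number of simulator calls is exponential in roughly $\sqrt{dT}$. No choice of cuts, regularization terms or sampling rules can avoid this in the worst case. Methods with better guarantees must use additional structure, such as the small number of information states assumed in [1].

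The results have three limitations. They are asymptotic, and we have not tried to reduce the constants in Theorem 10, which are very large. They count simulator calls and do not address models given by explicit formulas. Our two bounds also do not match when $d$ is much smaller than $\log T$.

It would be of interest to learn whether explicitly described problems with $O(\log T)$ resources are PSPACE-hard to approximate. Another question is which physical restrictions on a transmission grid rule out the time sharing used here.
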